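\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\ex}{\mathrm{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\cone}{\mathcal{S}}
\newenvironment{proof}{\par\noindent\textit{Proof}\par}{\hfill$\Box$\par\medskip}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Minimax limits of quadratic covariance adjustment for multivariate
dynamic linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two covariance matrices of a dynamic linear model can be learned from
quadratic observables, given a specification of second and fourth moments. We
determine, to within constant factors, how much any other estimator can gain.
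The model is two-step invertible, with an invertible transition matrix,
independent residuals and positive definite covariance matrices. The criterion
is local asymptotic minimax risk for the two matrices together, over all
residual distributions which approximately meet the specification. The gain
over the best quadratic estimator has the order of the squared distance from
the fourth cumulants to the cone of sums of fourth powers. For a univariate
series, therefore, quadratic estimation is minimax exactly when neither
residual has negative excess kurtosis. The corresponding matrix inequality is
the correct criterion up to dimension three, but not beyond. Examples show that
the gain may be negligible, or an arbitrarily large factor.
\end{abstract}

\section{Introduction}

An analysis which rests on a few moments invites the question of what a more
elaborate analysis could have achieved. For learning about means there is a
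familiar answer. The normal distribution meets any second-order specification
and makes linear estimation optimal, so no other rule carries a better
guarantee (see, for example, Stoica and Babu 2011). For learning about
variances the specification extends to fourth moments, and the normal
distribution will usually not meet it.

Wilkinson and Goldstein (1995) adjust the observation and state covariance
matrices of a dynamic linear model (DLM) by linear fitting on quadratic
products of differences. They show that these products identify both matrices,
without assuming a distributional form. If the residuals could be seen, their
sample moments would be efficient (Chamberlain 1987). In a DLM they are seen
only through overlapping sums, and that argument is not available.

The sharp results known to us concern normal models or particular estimators.
Dunsmuir (1979) gives the limiting variance of the normal likelihood estimator
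for non-normal series. For a random walk with noise, A\"{\i}t-Sahalia, Mykland
and Zhang (2005) show that non-normal noise changes this variance only by a
fourth cumulant. Under high-frequency sampling with normal noise, Cai, Munk and
Schmidt-Hieber (2010) find exact minimax constants, and Bibinger et al.\ (2014)
find a multivariate efficiency bound. Kozdoba et al.\ (2019) obtain the optimal
rate without normality. In the other direction, Kreiss (1987) shows that normal
likelihood can be improved for ARMA coefficients at a fixed non-normal
innovation density. None of these results says whether an improvement can be
guaranteed from a moment specification alone.

In this paper we settle that question for two-step invertible models with
invertible transition, independent residuals and positive definite covariance
matrices. Let $R$ be the local asymptotic minimax risk for the two matrices,
and $Q$ the same risk when only quadratic estimators are allowed. We prove that
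$Q-R$ lies between two positive multiples of $d^2$, where $d$ is the distance
from the specified fourth cumulants to the cone of sums of fourth powers. One
half comes from a lower bound for all estimators, in which inverse Fisher
information matrices take the place of covariance matrices. The other comes
from showing that, when $d>0$, every distribution which meets the specification
permits a useful non-linear forecast, and that this forecast can be used to
learn about covariances.

As a running illustration we use the specification which Wilkinson and
Goldstein give for shampoo sales, restricted to one brand. Products at longer
lags reduce the asymptotic risk of their identifying statistics by a factor of
five. After that, no estimator can gain a further $0.3$ per cent.

\section{The model and its specification}

\subsection{The general model}

We observe $r$-vectors $X_1,\ldots,X_n$, where
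\begin{equation}
X_t=\Theta_t+\nu_t,\qquad \Theta_t=H\Theta_{t-1}+\omega_t,
\label{model}
\end{equation}
and $H$ is known and invertible. The residuals are mutually independent, with
mean zero. The $\nu_t$ share one unknown distribution, with covariance matrix
$V$, and the $\omega_t$ share another, with covariance matrix $W$. We write $P$
for this pair of distributions. A DLM with matrices $F,G$ is \emph{two-step
invertible} if $HF\T=F\T G$ for some $H$. Multiplying its state by $F\T$ gives
(\ref{model}), and $V$ and $W$ are then the matrices $V^\nu$ and
$F\T V^\omega F$ identified in Theorem 3 of Wilkinson and Goldstein (1995).

The differences
\[
Y_t=X_t-HX_{t-1}=\omega_t+\nu_t-H\nu_{t-1}
\]
are observed for $t\ge2$, and the last expression defines $Y_t$ for all
integers $t$. We take $\Theta_0=0$. Our bounds on $R$ also hold for an
independent random initial state, since our estimators use only the
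differences, and revealing $\Theta_0$ can only help.

\subsection{Minimax risk}

The target is $\theta=(V,W)$. Pairs of symmetric matrices carry the
inner-product $\ip{(A,B)}{(V,W)}=\tr(AV)+\tr(BW)$, with norm $|\cdot|$.

A \emph{specification} consists of a positive definite pair
$\theta_0=(V_0,W_0)$ and values for all fourth moments of $\nu_t$ and of
$\omega_t$. We require that some $P$ has these moments. Let $\PP_\delta$ be the
set of all $P$ whose second and fourth moments differ from the specified ones
by less than $\delta$, and put
\begin{equation}
R=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \inf_{\hat\theta}\
\sup_{P\in\PP_\delta} n\,\ex_P|\hat\theta-\theta(P)|^2 .
\label{risk}
\end{equation}
Define $Q$ in the same way, with the entries of $\hat\theta$ restricted to
polynomials of degree at most two in the data. This class contains every Bayes
linear adjustment by quadratic products. Clearly $R\le Q$.

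Let $\kappa_\nu$ be the specified tensor $\ex(\nu_t^{\otimes4})$ minus its
value under $N(0,V_0)$, and define $\kappa_\omega$ similarly. These are the
fourth cumulants. Let $\cone$ be the cone of finite sums
$\sum_jx_j^{\otimes4}$ with $x_j\in\mathbb{R}^r$, and put
\[
d=\max\{\mathrm{dist}(\kappa_\nu,\cone),\ \mathrm{dist}(\kappa_\omega,\cone)\},
\]
using Euclidean distance. The cone $\cone$ is closed, and its dual is the cone
of non-negative quartic forms $g(x)=\ip{g}{x^{\otimes4}}$ (Reznick 1992). Hence
\begin{equation}
\mathrm{dist}(\kappa,\cone)=\max\{-\ip{g}{\kappa}: g\ge0,\ |g|\le1\}.
\label{dual}
\end{equation}
Throughout, $c$ and $C$ denote positive constants which depend only on $H$,
$\theta_0$ and an upper bound for the specified fourth moments. Inequalities
between symmetric matrices refer to the non-negative definite ordering.

\subsection{Example}

For one brand of shampoo we have $r=1$ and $H=1$. We centre the specification
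at the prior expectations of Wilkinson and Goldstein, and use their residual
variances for the squares:
\begin{equation}
V_0=36,\quad W_0=4,\quad \var(\nu_t^2)=2500,\quad \var(\omega_t^2)=30 .
\label{shampoo}
\end{equation}
The normal values of the last two quantities are $2592$ and $32$, so that
$\kappa_\nu=-92$ and $\kappa_\omega=-2$. As $\cone=[0,\infty)$ when $r=1$, both
cumulants lie outside the cone.

\section{Quadratic estimators}

\subsection{Decomposition of the variance}
\label{decomp}

List the residual vectors of both kinds as $\xi=(\xi_i)$, and write
$\Sigma_i=\var(\xi_i)$. For a finite symmetric block matrix $M$, independence
gives
\begin{equation}
\var(\xi\T M\xi)=\sum_i\var(\xi_i\T M_{ii}\xi_i)
+2\sum_{i\ne j}\tr(M_{ij}\Sigma_jM_{ji}\Sigma_i).
\label{varq}
\end{equation}

For a matrix function $K$ on the circle $|z|=1$, let $[K]_k$ be the coefficient
of $z^k$. We identify $K$ with the doubly infinite block matrix $([K]_{s-t})$.
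For a pair $a=(a_V,a_W)$ of symmetric matrices, put
\[
L=(I-Hz,\ I),\qquad D_a=\mathrm{diag}(a_V,a_W),\qquad f_a=LD_aL^* .
\]
Then $Y=L\xi$ and $\var(Y)=f_\theta$. Fix a positive definite $\theta$ and
write $f=f_\theta$. The information per observation under normality is the
operator $J$ given by
\[
\ip{a}{Jb}=\tfrac12\tr[f^{-1}f_af^{-1}f_b]_0 .
\]
It is invertible, because $[f_a]_1=-Ha_V$ shows that $f_a=0$ only for $a=0$.
To estimate $\ip{\ell}{\theta}$, where $\ell=(A,B)$, put
\begin{equation}
a=J^{-1}\ell,\qquad K=\tfrac12f^{-1}f_af^{-1},\qquad M=L^*KL .
\label{kernel}
\end{equation}
The coefficients of $K$ and $M$ are real and decay geometrically. Since
$\tr[Kf_b]_0=\ip{\ell}{b}$ for all $b$, the block $M_{ii}$ equals $A$ for each
$\nu_t$ and $B$ for each $\omega_t$. Also
$2\tr[MD_\theta MD_\theta]_0=\ip{\ell}{a}$. The two sums in (\ref{varq})
therefore take the following values per unit time:
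\begin{align*}
\Omega_\ell&=\var(\nu_t\T A\nu_t)+\var(\omega_t\T B\omega_t),\\
\Lambda_\ell(\theta)&=\ip{\ell}{J^{-1}\ell}-2\tr(AVAV)-2\tr(BWBW).
\end{align*}
Let $\Omega$ and $\Lambda(\theta)$ be their sums over an orthonormal basis of
pairs $\ell$, with $\Omega$ evaluated at the specification. Thus $\Omega$ is
the risk which the sample covariance matrices of the residuals would have, and
$\Lambda$ is the extra cost of not seeing the residuals. Note that
$\Lambda(x\theta)=x^2\Lambda(\theta)$ for $x>0$.

\subsection{The best quadratic risk}

Let $L_n$ map the residuals at times $1,\ldots,n$ to $(X_1,Y_2,\ldots,Y_n)$,
which is equivalent to the data. Both of our lower bounds use a matrix which
$L_n$ annihilates.

\begin{lemma}
\label{null}
Fix $\ell=(A,B)$ and a positive definite $\theta$. For each $n$ there is a
symmetric block matrix $Z$, indexed by the residuals at times $1,\ldots,n$,
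with the following properties.

\noindent (i) $L_nZL_n\T=0$.

\noindent (ii) Apart from one block, which is bounded in $n$, the diagonal
blocks for $\nu_t$ and $\omega_t$ are fixed matrices $Z_\nu$ and $Z_\omega$,
with $\tr(AZ_\nu)+\tr(BZ_\omega)=\Lambda_\ell(\theta)$.

\noindent (iii) $\frac12\sum_{i\ne j}\tr(Z_{ij}\Sigma_j^{-1}Z_{ji}\Sigma_i^{-1})
=n\Lambda_\ell(\theta)+o(n)$.
\end{lemma}

\begin{proof}
The infinite matrix $Z'=D_a-2D_\theta MD_\theta$ satisfies
$LZ'L^*=f_a-2fKf=0$. Its diagonal blocks are $Z_\nu=a_V-2VAV$ and
$Z_\omega=a_W-2WBW$, and its other blocks are $-2\Sigma_iM_{ij}\Sigma_j$. Its
section for times $1,\ldots,n$ therefore satisfies (ii) and (iii).

Let $Z''$ be the section which also includes $\nu_0$. Let $\Pi$ be the linear
map which replaces $\omega_1$ by $\omega_1-H\nu_0$ and deletes $\nu_0$. Then
$L_n\Pi$ produces $(Y_1,\ldots,Y_n)$, so $Z=\Pi Z''\Pi\T$ satisfies (i). It
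differs from the first section only in the row and column for $\omega_1$, by a
matrix of bounded Frobenius norm.
\end{proof}

The upper bound in the next theorem is the usual variance of the normal
likelihood estimator. We give a finite-lag version, which we shall need later.
For a stationary, finitely dependent sequence $q_t$, write $\bar q$ for the
average of its observable terms and $\sigma^2(q)=\sum_t\cov(q_0,q_t)$. Then
$n\var(\bar q)\to\sigma^2(q)$, uniformly when $\ex(q_0^2)$ is bounded.

\begin{thm}
\label{quad}
For every specification, $Q=\Omega+\Lambda(\theta_0)$.
\end{thm}

\begin{proof}
Compute (\ref{kernel}) at $\theta_0$, and for $m\ge1$ put
\begin{equation}
q_t=\sum_{|k|\le m}Y_t\T[K]_kY_{t-k}.
\label{qt}
\end{equation}
As $f_b$ has no coefficients beyond lag one, $q_t$ is unbiased for
$\ip{\ell}{\theta}$ under every $P$. By (\ref{varq}),
$\sup_{\PP_\delta}\sigma^2(q)$ tends to $\Omega_\ell+\Lambda_\ell(\theta_0)$
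when $\delta\to0$ and then $m\to\infty$. Summing over a basis gives the upper
bound.

Call a distribution \emph{smooth} if it is symmetric about zero and has a
non-singular normal convolution factor. Each $\PP_\delta$ contains a smooth
pair $P$, obtained by mixing each distribution with its reflection and adding a
little normal noise. Consider quadratic estimators with risk $O(1/n)$ on
$\PP_\delta$. The quadratic part of the component along $\ell$ is $\xi\T M\xi$,
where now $M=L_n\T K_nL_n$ for some symmetric $K_n$.

The bias is affine in $\theta$, and $\theta$ ranges over an open set. Hence the
diagonal blocks of $M$ for the $\nu_t$ sum to $A+o(1)$, and those for the
$\omega_t$ sum to $B+o(1)$. Under $P$ the linear and quadratic parts are
uncorrelated, and (\ref{varq}) is at least a fixed multiple of $\tr(M^2)$, so
$\tr(M^2)\to0$. By convexity, the first sum in (\ref{varq}) is at least
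$(\Omega_\ell+o(1))/n$, with $\Omega_\ell$ evaluated at $P$.

Take $Z$ from Lemma \ref{null} at $\theta(P)$. By (i), $\tr(MZ)=0$, and so (ii)
gives $\sum_{i\ne j}\tr(M_{ij}Z_{ji})=-\Lambda_\ell+o(1)$. By (iii) and the
Cauchy--Schwarz inequality, the second sum in (\ref{varq}) is at least
$(\Lambda_\ell+o(1))/n$. Sum over a basis and let $\delta\to0$.
\end{proof}

\subsection{Example}

Let $r=H=1$ and $s=(W^2+4VW)^{1/2}$. We have $[f^{-1}]_0=1/s$ and
$[f^{-2}]_0=(W+2V)/s^3$. Inverting $J$ gives the contributions to $\Lambda$
from estimating $V$ and $W$:
\begin{equation}
\Lambda_V=\tfrac12(W+2V)(W+2V+s)-2V^2,\qquad \Lambda_W=4Ws .
\label{scalar}
\end{equation}
For (\ref{shampoo}), these give $Q\approx3720.6+419.3=4139.9$.

Apart from end effects, the identifying statistics of Wilkinson and Goldstein
are the averages of $-Y_tY_{t+1}$ and $Y_t^2+2Y_tY_{t+1}$. Writing $\simeq$ for
equality up to time shifts of individual terms, we have
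\begin{align}
-Y_tY_{t+1}&\simeq\nu_t^2-\omega_t\omega_{t+1}
-\omega_t(\nu_{t+1}-\nu_t+\nu_{t-1}-\nu_{t-2})\nonumber\\
&\qquad-2\nu_t\nu_{t+1}+\nu_t\nu_{t+2},\label{wgv}\\
Y_t^2+2Y_tY_{t+1}&\simeq\omega_t^2+2\omega_t\omega_{t+1}
+2\omega_t(\nu_{t+1}-\nu_{t-2})\nonumber\\
&\qquad+2\nu_t\nu_{t+1}-2\nu_t\nu_{t+2}.\label{wgw}
\end{align}
The corresponding values of $\sigma^2$ are $9572$ and $11614$. Longer lags thus
reduce the total by a factor of about $5$, and the part for $W$ by a factor of
about $28$.

\section{A lower bound for all estimators}

\subsection{The information bound}

The Fisher information for location of a density $p$ is the matrix
$\mathcal{I}=\int\nabla p\,\nabla p\T/p$. It is convex in $p$, and so it is not
increased by symmetrisation or convolution. We now show that an arbitrary
estimator can at best replace the covariance matrices in $\Lambda$ by inverse
information matrices.

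We bound the information in the data by subtracting, from the score of the
residuals, a quantity of conditional mean zero. For location parameters, this
idea underlies the inequalities of Zamir (1998) and Artstein et al.\ (2004).
Here the quantity is built from second derivatives. We also use the van Trees
inequality (Gill and Levit 1995). Suppose that a regular family has information
$i(\tau)$ for a scalar $\tau$, that the target is affine in $\tau$ with slope
$b$, and that a smooth prior density $\pi$ vanishes at the ends of its interval.
Then every estimator has Bayes risk at least
$b^2/(\int i\pi+\int\pi'^2/\pi)$.

\begin{thm}
\label{lower}
Let $\tilde\theta=(\tilde V,\tilde W)$ be positive definite. Suppose that every
$\PP_\delta$ contains a pair with $\mathcal{I}_\nu\le\tilde V^{-1}$ and
$\mathcal{I}_\omega\le\tilde W^{-1}$. Then $R\ge\Omega+\Lambda(\tilde\theta)$.
\end{thm}

\begin{proof}
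Fix $\delta$. We may take the pair to be smooth, with densities $p_\nu$ and
$p_\omega$. For each of these, $\nabla p/p$ and $\nabla^2p/p$ are square
integrable, being conditional expectations of polynomials in the normal factor.
Until the last step, $V$ and $\Omega_\ell$ refer to this pair. For
$\ell=(A,B)$, take $Z$ from Lemma \ref{null} at $\tilde\theta$, and put
\[
h_\nu(x)=x\T Ax-\tr(AV)+\frac{\tr(Z_\nu\nabla^2p_\nu(x))}{2p_\nu(x)},
\]
with $h_\omega$ defined similarly. These functions are even and square
integrable, with mean zero. Integration by parts and Lemma \ref{null}(ii) give
\begin{equation}
\ex\{h_\nu(\nu_t)\,\nu_t\T A\nu_t\}+\ex\{h_\omega(\omega_t)\,\omega_t\T B\omega_t\}
=\Omega_\ell+\Lambda_\ell(\tilde\theta)=:b_\ell .
\label{slope}
\end{equation}

Fix $\epsilon>0$. For each $\ell$ in an orthonormal basis, approximate $h_\nu$
and $h_\omega$ in mean square by even, infinitely differentiable, compactly
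supported functions $h_\nu^\ell$ and $h_\omega^\ell$ of mean zero. Consider the
densities
\[
p_\nu\Bigl(1+\sum_\ell\tau_\ell h_\nu^\ell\Bigr),\qquad
p_\omega\Bigl(1+\sum_\ell\tau_\ell h_\omega^\ell\Bigr).
\]
For $\tau$ in a small cube about zero they are positive and form a pair in
$\PP_\delta$. The target $\ip{\ell}{\theta}$ is affine in $\tau$. If the
approximations are close enough, (\ref{slope}) shows that its slope in
$\tau_\ell$ is at least $b_\ell-\epsilon$.

Fix $\tau$, and let $p=\prod_ip_i$ be the joint density of the residuals. Let
$S=\sum_iS_i(\xi_i)$ be their score for $\tau_\ell$. With
$\psi_i=\nabla p_i/p_i$, put
\[
G=\frac{\tr(Z\nabla^2p)}{2p}=\sum_iG_i+\sum_{i<j}\psi_i\T Z_{ij}\psi_j,
\qquad G_i=\frac{\tr(Z_{ii}\nabla^2p_i)}{2p_i}.
\]
For every vector $u$, integration by parts and Lemma \ref{null}(i) give
\[
\ex\{G\exp(\mathrm{i}u\T L_n\xi)\}
=-\tfrac12\,u\T L_nZL_n\T u\ \ex\exp(\mathrm{i}u\T L_n\xi)=0 .
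\]
Thus $\ex(G\mid L_n\xi)=0$. The score of the data is $\ex(S\mid L_n\xi)$, so
their information for $\tau_\ell$ is at most
\[
\ex(S-G)^2=\sum_i\ex(S_i-G_i)^2
+\tfrac12\sum_{i\ne j}\tr(Z_{ij}\mathcal{I}_jZ_{ji}\mathcal{I}_i).
\]
The cross terms vanish because $S_i$, $G_i$ and $\psi_i$ are centred, and are
independent for different $i$.

At $\tau=0$, with $h$ in place of $h^\ell$, the first sum is
$n\Omega_\ell+O(1)$. The second is increasing in the matrices $\mathcal{I}_i$,
so by Lemma \ref{null}(iii) it is at most $n\Lambda_\ell(\tilde\theta)+o(n)$.
The quantities $\ex(S_i-G_i)^2$ and $\mathcal{I}_i$ take only a fixed finite
number of forms, each continuous in $\tau$. By choosing first the
approximations and then the cube, we make the information at most
$n(b_\ell+\epsilon)+o(n)$ throughout the cube.

Give $\tau$ a fixed product prior of finite information, and apply the van
Trees inequality to each $\tau_\ell$ conditionally on the others. The lower
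limit of $n$ times the total Bayes risk is at least
$\sum_\ell(b_\ell-\epsilon)^2/(b_\ell+\epsilon)$. Let $\epsilon\to0$ and then
$\delta\to0$.
\end{proof}

\subsection{Least favourable distributions}

As in Huber (1964), we should now look for distributions of small Fisher
information. Rare outliers can add any element of $\cone$ to the fourth moments
without increasing the information, and with almost no effect on the variance.

\begin{thm}
\label{small}
For every specification, $Q-R\le Cd^2$.
\end{thm}

\begin{proof}
As $Q\le C$, we may suppose that $d$ is small. Write
$\kappa_\nu=\kappa'+\sum_{j=1}^kx_j^{\otimes4}$ with $|\kappa'|\le d$, and let
$\gamma$ be the $N(0,V_0)$ density. There is an even, infinitely differentiable
function $u$, supported in the unit ball and linear in $\kappa'$, such that
\begin{equation}
\int u\gamma=0,\qquad\int x^{\otimes2}u\gamma=0,\qquad
\int x^{\otimes4}u\gamma=\kappa'.
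\label{tilt}
\end{equation}
Indeed, we may take a fixed even bump function times an even polynomial of
degree four, since the resulting linear equations have a positive definite Gram
matrix. For small $d$ we have $|u|\le\frac12$, and $\gamma(1+u)$ is a density
with covariance matrix $V_0$ and fourth cumulant $\kappa'$. Its location score
$\psi$ satisfies $\ex(\psi x\T)=-I$, so that
\[
\mathcal{I}-V_0^{-1}=\var(\psi+V_0^{-1}x)=\var\{\nabla u/(1+u)\}\le Cd^2V_0^{-1}.
\]

Add an independent vector which takes each of the values
$\pm\epsilon^{-1/4}x_j$ with probability $\epsilon/2$, and is otherwise zero.
The sum meets the specification to within $O(\epsilon^{1/2})$, and its
information is no larger. Treat $\omega_t$ in the same way. Theorem \ref{lower}
then applies with $\tilde\theta=\theta_0/(1+Cd^2)$, and gives
$R\ge\Omega+\Lambda(\theta_0)/(1+Cd^2)^2$.
\end{proof}

\subsection{Example}

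For $\alpha>1$, the density proportional to $(1-x^2)^\alpha$ on $[-1,1]$ has
variance $1/(2\alpha+3)$, excess kurtosis $-6/(2\alpha+5)$ and information
$\alpha(2\alpha+1)/(\alpha-1)$. After scaling, it meets (\ref{shampoo}) with
$\alpha=21.5$ for $\omega_t$ and $\alpha\approx39.8$ for $\nu_t$. In both cases
the product of variance and information is at most $946/943$. Theorem
\ref{lower} gives
\[
R\ \ge\ 2530+(943/946)^2\Lambda(\theta_0)\ >\ 4129,
\]
whereas $Q<4140$. No estimator gains as much as $0.3$ per cent.

\section{Non-quadratic observables}

\subsection{Non-linear forecasts}

In this section $f=f_{\theta_0}$. As $f$ is positive definite on the circle, it
has the Wold factorisation $f=(I-Nz)S(I-Nz)^*$, where $N$ has spectral radius
less than one. If $P$ has covariance matrices $\theta_0$, the error of the best
linear forecast of $Y_1$ is
\[
e=\sum_{k\ge0}N^kY_{1-k},\qquad \var(e)=S\ge V_0+W_0 .
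\]
Comparing coefficients of $z$ gives $NS=HV_0$. Hence both $N$ and
$N-H=-H(S-V_0)S^{-1}$ are invertible. Put
\[
U_t=(Y_t,Y_{t-1}),\qquad \mu=\ex(e\mid U_0),\qquad \eta(P)=\|\mu\|,
\]
where $\|\cdot\|$ is the root mean square under $P$. Thus $\eta^2$ is the
reduction in forecast error which a non-linear function of the last two
differences can achieve.

Linearity of regression characterises normality in many settings (Kagan, Linnik
and Rao 1973). We need a quantitative result of this kind, with error linear in
$\eta$. Because of outliers, it can hold in one direction only.

\begin{lemma}
\label{stable}
Suppose that $P$ has covariance matrices $\theta_0$ and fourth moments at most
$C$. Let $\nu^\circ\sim N(0,V_0)$ and $\omega^\circ\sim N(0,W_0)$. For every
non-negative quartic form $g$ with $|g|\le1$,
\[
\ex\,g(\nu_t)\ge\ex\,g(\nu^\circ)-C\eta(P),\qquad
\ex\,g(\omega_t)\ge\ex\,g(\omega^\circ)-C\eta(P).
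\]
\end{lemma}

The proof is given in the appendix.

\subsection{An improved estimator}

For a bounded continuous function $\phi$ with values in $\mathbb{R}^r$, the
observable
\begin{equation}
\zeta_t=\phi(U_t)\T Y_{t+2}
\label{zeta}
\end{equation}
has mean zero under every $P$, because $Y_{t+2}$ is centred and independent of
$U_t$. We use such observables as control variates.

\begin{thm}
\label{gain}
For every specification, $Q-R\ge cd^2$.
\end{thm}

\begin{proof}
Suppose that $d>0$. The weak closures of the sets $\PP_\delta$, for
$\delta\le1$, are compact and have bounded fourth moments. On them, the
expectation of a continuous function of finitely many residuals, of at most
cubic growth, is continuous in $P$. Let $\mathcal{C}$ be the intersection of
these closures. Each $P\in\mathcal{C}$ has zero means and covariance matrices
$\theta_0$. By Fatou's lemma, its expectations of non-negative quartic forms
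are at most the specified ones. Hence (\ref{dual}) and Lemma \ref{stable} give
\begin{equation}
\eta(P)\ge cd\qquad\text{for all }P\in\mathcal{C}.
\label{eta}
\end{equation}

It is enough to improve one coordinate in an orthonormal basis, using
(\ref{qt}) for the others. We choose the direction of $\ell=J(0,I)$, for which
$K=\frac12f^{-2}$. Let $q_t$ be given by (\ref{qt}) for this $\ell$, and let
$K_m$ be $K$ truncated at lag $m$.

\emph{The gain at one distribution.} Fix $P\in\mathcal{C}$, and suppose that
$\phi=\phi(U_0)$ has mean zero under $P$. Split each $Y_s$ into the parts
arising from residuals up to time $0$ and after time $0$. The two factors of
$\zeta_0$ are centred, and each depends on just one of these groups. In
$\ex(Y_s\T[K_m]_{s-t}Y_t\,\zeta_0)$, only products of one part of each kind
survive. Therefore
\[
\sum_t\cov(q_t,\zeta_0)=\sum_{s\le1}\ex\bigl(Y_s\T[2K_mf]_{s-2}\,\phi\bigr),
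\]
where the terms with $s<-2$ vanish. As $m\to\infty$, $2K_mf\to f^{-1}$. The
Wold factorisation gives $[f^{-1}]_{-k}=(N\T)^k\Gamma$ for $k\ge0$, where
$\Gamma=\sum_{j\ge0}(N\T)^jS^{-1}N^j$ is positive definite. The limit of the
sum is thus $\ex(\phi\T\Gamma Ne)$. Putting $\mu'=\Gamma N\mu$, we obtain
\[
\Bigl|\sum_t\cov(q_t,\zeta_0)-\ex(\phi\T\mu')\Bigr|\le\epsilon_m\|\phi\|,
\]
where $\epsilon_m\to0$ independently of $P$ and $\phi$. By (\ref{eta}),
$\|\mu'\|\ge cd$. Fix any $m$ so large that $\epsilon_m\le\|\mu'\|/2$
throughout $\mathcal{C}$.

The sequence $\zeta_t$ is 4-dependent and its two factors are independent, so
$\sigma^2(\zeta)\le C_1\|\phi\|^2$ for a constant $C_1$. Consequently
\[
\Delta_\zeta(P):=\sigma^2(q-\zeta)-\sigma^2(q)
\le C_1\|\phi\|^2-2\,\ex(\phi\T\mu')+\|\mu'\|\,\|\phi\| .
\]
At $\phi=\mu'/(2C_1)$ the right side is $-\|\mu'\|^2/(4C_1)$. Approximating
this choice by a centred, bounded, continuous function, we find an observable
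(\ref{zeta}) with $\Delta_\zeta(P)<-2\beta$. Here $\beta=cd^2$ depends on
neither $P$ nor $m$.

\emph{A uniform gain.} For fixed $\zeta$ and any $P$, $\Delta_\zeta(P)$ is the
expectation of a finite sum $\sum_t\zeta_0(\zeta_t-2q_t)$. This is a continuous
function of finitely many differences, of at most cubic growth. Hence
$\Delta_\zeta$ is continuous. By compactness, there are
$\zeta^1,\ldots,\zeta^k$ such that the corresponding vector $\Delta(P)$
satisfies $\min_j\Delta_j(P)<-2\beta$ on a neighbourhood of $\mathcal{C}$, and
so on $\PP_\delta$ for all small $\delta$. The finite sums have bounded moments
of order $4/3$. By truncation, their time averages $\hat\Delta$ converge in
probability to $\Delta(P)$, uniformly on $\PP_\delta$.

Define bounded Lipschitz weights and an estimator by
\[
w_j(x)=\frac{(-\beta-x_j)_+}{\max\{\beta,\ \sum_i(-\beta-x_i)_+\}},\qquad
T=\bar q-\sum_jw_j(\hat\Delta)\,\bar\zeta^j .
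\]
The fourth moments of $n^{1/2}\bar\zeta^j$ are uniformly bounded. By the
Cauchy--Schwarz inequality, replacing $\hat\Delta$ by $\Delta(P)$ changes $T$
by $o(n^{-1/2})$ in root mean square, uniformly on $\PP_\delta$. The weights
$w_j(\Delta(P))$ sum to one, and vanish unless $\Delta_j(P)<-\beta$. As
$\sigma^2$ is convex,
\[
n\,\ex_P(T-\ip{\ell}{\theta})^2\le\sigma^2(q)-\beta+o(1)
\]
uniformly on $\PP_\delta$. Letting $\delta\to0$ and then $m\to\infty$ gives
$R\le Q-\beta/|\ell|^2$.
\end{proof}

\subsection{Example}

Theorem \ref{gain} shows that $R<Q$ for the shampoo specification, although we
have seen that the difference is slight. With much lighter tails, the ratio
$R/Q$ can be arbitrarily small.

\begin{thm}
\label{twopoint}
Let $r=H=1$, $V_0=1$ and $W_0=W<1$, and specify $\ex(\nu_t^4)=1$ and
$\ex(\omega_t^4)=W^2$. Then $Q\ge2W^{1/2}$, while $R\le12W+5W^2$.
\end{thm}

\begin{proof}
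By (\ref{scalar}), $Q\ge\Lambda_V\ge s\ge2W^{1/2}$.

As $\delta\to0$, the members of $\PP_\delta$ converge weakly, together with
their fourth moments, to the pair $P_0$ under which $\nu_t=\pm1$ and
$\omega_t=\pm W^{1/2}$ with equal probabilities. Expectations of continuous
functions of at most quartic growth therefore converge too.

Under $P_0$, the value of $Y_t$ determines $\nu_t-\nu_{t-1}$, and a non-zero
difference determines both of its terms. So there are continuous functions
$\alpha_t$ of $(Y_{t-m+1},\ldots,Y_t)$ and $\alpha'_t$ of
$(Y_{t+1},\ldots,Y_{t+m})$, bounded by one, each of which equals $\nu_t$ except
with probability $2^{-m}$.

For $k\ge1$, $\alpha_t$ and $\alpha'_{t+k}$ are independent under every $P$.
Their sample covariance $A_k$ differs by $O(1/n)$, in root mean square, from
the average of the products of their centred values. These products have mean
zero. Under $P_0$ they differ from $\nu_t\nu_{t+k}$ by a sequence with
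$\sigma^2=O(m2^{-m})$.

Add $2A_1-A_2$ to the average of $-Y_tY_{t+1}$, and $2A_2-2A_1$ to the average
of $Y_t^2+2Y_tY_{t+1}$. Let $n\to\infty$, $\delta\to0$ and $m\to\infty$, in
that order. The last two terms of each of (\ref{wgv}) and (\ref{wgw}) are
cancelled, and the squares are constant under $P_0$. The remaining terms
contribute $W^2+4W$ and $4W^2+8W$.
\end{proof}

\section{The size of the gain}

Theorems \ref{small} and \ref{gain} together give our main result.

\begin{thm}
\label{main}
Consider model (\ref{model}), with independent residuals, invertible $H$ and
positive definite $V_0,W_0$. There are positive constants $c,C$, depending only
on these matrices and on a bound for the specified fourth moments, such that
\[
cd^2\le Q-R\le Cd^2 .
\]
In particular, quadratic estimators attain the minimax risk (\ref{risk}) if and
only if $\kappa_\nu$ and $\kappa_\omega$ are both sums of fourth powers.
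\end{thm}

In a Bayes linear analysis, fourth moments are specified through the variances
of the quadratic products. Call a specification \emph{heavy-tailed} if these
are at least their normal values, that is, if
\[
\var(\nu_t\T A\nu_t)\ge2\tr(AV_0AV_0),\qquad
\var(\omega_t\T A\omega_t)\ge2\tr(AW_0AW_0)
\]
for all symmetric $A$. This can be checked by an eigenvalue calculation.

\begin{cor}
If $R=Q$, the specification is heavy-tailed. The converse holds for $r\le3$.
For every $r\ge4$, and every $H$ and $\theta_0$ as in Theorem \ref{main}, there
is a heavy-tailed specification with $R<Q$.
\end{cor}

\begin{proof}
A specification is heavy-tailed exactly when both cumulants are non-negative on
all squares $g(x)=(x\T Ax)^2$. By Theorem \ref{main} and (\ref{dual}), $R=Q$
exactly when they are non-negative on all non-negative quartic forms. Hilbert
(1888) proved that every such form is a sum of squares if and only if $r\le3$.

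For $r\ge4$, separate a non-negative form from the closed cone of sums of
squares. This gives a tensor $\kappa\notin\cone$ which is non-negative on
squares. By (\ref{tilt}), a small positive multiple of $\kappa$ is the fourth
cumulant of a distribution with covariance matrix $V_0$. Use its moments for
$\nu_t$, and normal moments for $\omega_t$.
\end{proof}

\section{Conclusions}

For the models considered here, the fourth-order specification itself tells us
whether it can pay, in the worst case, to go beyond quadratic observables. If
it can be met by normal residuals with rare outliers, then linear fitting on
products at sufficiently many lags is asymptotically minimax. If it cannot,
then some non-quadratic estimator does better for every distribution which
meets it. The gain is of second order in the distance from the cone, so a
specification guided by normal moments leaves little to be gained.

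Our results are local and asymptotic, and for $d>0$ they give the order of
$Q-R$ rather than its exact value. The lower bounds remain valid for any larger
class of residual processes, such as one described only by second-order
exchangeability. The improved estimators use independence, which is a stronger
judgement.

\appendix
\section*{Appendix}
\subsection*{Proof of Lemma \ref{stable}}

The result is trivial unless $\eta$ is small. We use only $\|\mu\|\le\eta$, so
we may suppose that $\eta>0$. All $O(\cdot)$ terms are uniform in $P$.
Statements about characteristic functions hold on a ball about the origin,
whose radius does not depend on $P$ and is reduced finitely many times.

\medskip\noindent\emph{A functional equation.}
Let $\varphi_\nu$, $\varphi_\omega$ and $\Phi$ be the characteristic functions
of $\nu_t$, $\omega_t$ and $U=U_0$, and mark their normal counterparts with a
circle. They are bounded away from zero on a small ball. Put
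$u_\nu=\log(\varphi_\nu/\varphi_\nu^\circ)$ and
$u_\omega=\log(\varphi_\omega/\varphi_\omega^\circ)$. The first two moments
agree with the normal ones, so both gradients are $O(|x|^2)$ at $x$. For
$y=(s,t)\in\mathbb{R}^{2r}$, let
\[
\chi(y)=\ex\{e\exp(\mathrm{i}y\T U)\}=\ex\{\mu\exp(\mathrm{i}y\T U)\},
\qquad\Psi=\mathrm{i}\chi/\Phi .
\]
Expand $e$ and $U$ in the independent residuals. The terms arising from
$\log\varphi^\circ$ cancel because $\cov(e,U)=0$, leaving
\begin{align}
\Psi(s,t)={}&N\nabla u_\omega(s)+N^2\nabla u_\omega(t)+(N-H)\nabla u_\nu(s)
\nonumber\\
&+N(N-H)\nabla u_\nu(t-H\T s)+N^2(N-H)\nabla u_\nu(-H\T t).
\label{psi}
\end{align}
Writing $D(x,t)=\nabla u_\nu(x+t)-\nabla u_\nu(x)-\nabla u_\nu(t)$, we deduce
\begin{equation}
\Psi(s,t)-\Psi(s,0)-\Psi(0,t)=N(N-H)\,D(-H\T s,t).
\label{cauchy}
\end{equation}
Recall that $H$, $N$ and $N-H$ are invertible.

\medskip\noindent\emph{A first approximation.}
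Since $\mu$ is centred and uncorrelated with $U$,
\[
|\chi(y)|\le\eta\,\|\exp(\mathrm{i}y\T U)-1-\mathrm{i}y\T U\|=O(\eta|y|^2).
\]
By (\ref{cauchy}), $D(x,x)=O(\eta|x|^2)$. A dyadic sum, as in Hyers (1941), now
gives
\[
\nabla u_\nu(x)=\sum_{k\ge1}2^{k-1}D(2^{-k}x,2^{-k}x)=O(\eta),
\]
where we have used $2^k\nabla u_\nu(2^{-k}x)\to0$. Setting $t=0$ in
(\ref{psi}) gives $\nabla u_\omega=O(\eta)$. Hence $u_\nu$, $u_\omega$ and
$\Phi-\Phi^\circ$ are all $O(\eta)$.

\medskip\noindent\emph{Tails.}
In any dimension there is a Schwartz function $w$, with compactly supported
Fourier transform, such that $0\le w\le1$, $1-w(x)=O(|x|^8)$, and
$w(x)\le\frac12$ for $|x|\ge1$. To construct it, let $w_0$ be the squared
modulus of the characteristic function of a bump density, and rescale
$1-(1-w_0)^4$. For $\lambda$ above a fixed constant, Fourier inversion gives
\[
\Pr(|U|>\lambda)\le2\,\ex\{1-w(U/\lambda)\}
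=2\,\ex\{1-w(U^\circ/\lambda)\}+O(\eta)=O(\lambda^{-8}+\eta).
\]
Put $\rho=\eta^{-1/8}$. Evaluating this bound at $\rho$, and integrating it
against $6\lambda^5$ up to $\rho$, we find
\begin{equation}
\Pr(|U|>\rho)=O(\eta),\qquad \ex\{|U|^6\,1(|U|\le\rho)\}=O(1).
\label{tails}
\end{equation}

\medskip\noindent\emph{A second approximation.}
Call a function \emph{regular} if it is the sum of a function whose derivatives
of orders $0$ to $3$ are $O(\eta)$, and a remainder which is $O(\eta^{3/2})$.
Split $\ex\{\mu\exp(\mathrm{i}y\T U)\}$ according to whether $|U|\le\rho$. By
(\ref{tails}) and the Cauchy--Schwarz inequality, $\chi$ is regular. So is
$\Psi=\mathrm{i}\chi/\Phi^\circ+O(\eta^2)$, and so by (\ref{cauchy}) is $D$.
For a fixed bump density $b$ of small support,
\[
\nabla u_\nu(x)=\int\{\nabla u_\nu(x+t)-\nabla u_\nu(t)\}\,b(t)\,dt
-\int D(x,t)\,b(t)\,dt .
\]
Derivatives of the first integral may be moved on to $b$, and are $O(\eta)$.
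Thus $\nabla u_\nu$ is regular. By (\ref{psi}) with $t=0$, so is
$\nabla u_\omega$. For either residual, integration along rays shows that $u$
is regular, and hence so is
\begin{equation}
\nabla(\varphi-\varphi^\circ)=u\,\nabla\varphi^\circ+\varphi^\circ\,\nabla u
+O(\eta^2).
\label{regular}
\end{equation}

\medskip\noindent\emph{Fourth moments.}
Write $w(x/\rho)=\int k_\rho(s)\exp(\mathrm{i}s\T x)\,ds$ on $\mathbb{R}^r$. The
function $k_\rho$ is supported in a ball of radius $O(1/\rho)$. Its $L^1$ norm
is $O(1)$, and its third derivatives have $L^1$ norm $O(\rho^3)$. We have
\[
\ex\{g(\nu_t)w(\nu_t/\rho)\}-\ex\{g(\nu^\circ)w(\nu^\circ/\rho)\}
=\int k_\rho\;g(\nabla)(\varphi_\nu-\varphi_\nu^\circ).
\]
The right side is a bounded linear combination of integrals of $k_\rho$ against
third derivatives of (\ref{regular}). The differentiable part of
(\ref{regular}) contributes $O(\eta)$. After three integrations by parts, the
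remainder contributes $O(\rho^3\eta^{3/2})=O(\eta^{9/8})$. Finally, as $g\ge0$
and $w\le1$,
\[
\ex\,g(\nu_t)\ge\ex\{g(\nu^\circ)w(\nu^\circ/\rho)\}-O(\eta)
\ge\ex\,g(\nu^\circ)-O(\rho^{-8}+\eta),
\]
and $\rho^{-8}=\eta$. The same argument applies to $\omega_t$.\hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item A\"{\i}t-Sahalia, Y., P. A. Mykland and L. Zhang (2005). How often to
sample a continuous-time process in the presence of market microstructure
noise. \emph{Rev. Financial Studies 18}, 351--416.
\item Artstein, S., K. Ball, F. Barthe and A. Naor (2004). Solution of
Shannon's problem on the monotonicity of entropy. \emph{J. Amer. Math. Soc.
17}, 975--982.
\item Bibinger, M., N. Hautsch, P. Malec and M. Rei\ss{} (2014). Estimating the
quadratic covariation matrix from noisy observations: local method of moments
and efficiency. \emph{Ann. Statist. 42}, 1312--1346.
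\item Cai, T. T., A. Munk and J. Schmidt-Hieber (2010). Sharp minimax
estimation of the variance of Brownian motion corrupted with Gaussian noise.
\emph{Statistica Sinica 20}, 1011--1024.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with
conditional moment restrictions. \emph{J. Econometrics 34}, 305--334.
\item Dunsmuir, W. (1979). A central limit theorem for parameter estimation in
stationary vector time series and its application to models for a signal
observed with noise. \emph{Ann. Statist. 7}, 490--506.
\item Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees
inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli 1}, 59--79.
\item Hilbert, D. (1888). \"Uber die Darstellung definiter Formen als Summe von
Formenquadraten. \emph{Math. Ann. 32}, 342--350.
\item Huber, P. J. (1964). Robust estimation of a location parameter.
\emph{Ann. Math. Statist. 35}, 73--101.
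\item Hyers, D. H. (1941). On the stability of the linear functional equation.
\emph{Proc. Nat. Acad. Sci. 27}, 222--224.
\item Kagan, A. M., Yu. V. Linnik and C. R. Rao (1973). \emph{Characterization
Problems in Mathematical Statistics}. Wiley.
\item Kozdoba, M., E. Moroshko, S. Mannor and K. Crammer (2019). Finite sample
analysis of dynamic regression parameter learning. arXiv:1906.05591.
\item Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA
processes. \emph{Ann. Statist. 15}, 112--133.
\item Reznick, B. (1992). Sums of even powers of real linear forms.
\emph{Mem. Amer. Math. Soc. 96}(463).
\item Stoica, P. and P. Babu (2011). The Gaussian data assumption leads to the
largest Cram\'er--Rao bound. \emph{IEEE Signal Processing Magazine 28}(3),
132--133.
\item Wilkinson, D. J. and M. Goldstein (1995). Bayes linear covariance matrix
adjustment for multivariate dynamic linear models. arXiv preprint, June 1995.
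\item Zamir, R. (1998). A proof of the Fisher information inequality via a data
processing argument. \emph{IEEE Trans. Inform. Theory 44}, 1246--1250.
\end{list}

\end{document}
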